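# Sharp Lower Bounds for the Extended Split Equality Problem and the Extended Split Equality Fixed Point Problem with Arbitrarily Many Blocks

Claude

*Autonomous unpublished manuscript*

This article asks how far the simultaneous algorithms of Li, Zhou, and Wang can be improved. We consider problems with $n$ blocks in Hilbert spaces of unrestricted dimension, with linear operators of norm at most one and a solution whose blocks have norm at most one. The cost is the number $T$ of rounds in which every projection or mapping is evaluated once, and the error is the largest residual of a block.

For the extended split equality problem, we prove that the best bound valid for all $n$ has order exactly $T^{-2/3}$. By contrast, the order is $1/T$ both for two blocks and for convex feasibility with any number of sets. The example has exponentially many blocks, which is unavoidable, and we determine the dependence on $n$ up to a factor $O(\sqrt{\log\log(4nT)})$. For the fixed point problem with quasinonexpansive mappings, the optimal order is $\min\{\sqrt{n/T},\,T^{-1/4}\}$. All lower bounds hold for randomized methods.

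## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces, and let $A,B$ be bounded linear operators. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Moudafi's split equality feasibility problem (SEFP) [2] asks for $x\in C$ and $y\in Q$ with $Ax=By$.

Che, Chen, and Li [3] passed from two blocks to $n$. Given closed convex sets $C_i\subset H_i$ and bounded linear operators $A_i:H_i\to H$, their extended split equality problem (ESEP) is

$$\text{to find } x_i\in C_i\ (1\le i\le n)\ \text{ with }\ A_1x_1=\dots=A_nx_n. \tag{1}$$

It contains the SEFP ($n=2$) and the convex feasibility problem ($A_i=I$). For mappings $G_i:H_i\to H_i$, the extended split equality fixed point problem (ESEFPP) is

$$\text{to find } x_i\in \operatorname{Fix}(G_i)\ (1\le i\le n)\ \text{ with }\ A_1x_1=\dots=A_nx_n. \tag{2}$$

Li, Zhou, and Wang [4] gave self-adaptive algorithms for both problems. Put $\omega_k=\frac1n\sum_iA_ix_i^k$ and $g_i^k=x_i^k-G_ix_i^k+A_i^*(A_ix_i^k-\omega_k)$. Their scheme for (2) is

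$$u_i^k=x_i^k-\lambda_kg_i^k,\qquad x_i^{k+1}=\alpha_ku_i^k+(1-\alpha_k)G_iu_i^k,\qquad \varepsilon<\lambda_k<\frac{\rho_kJ_k}{\sum_i\|g_i^k\|^2}, \tag{3}$$

where $J_k=\sum_i(\|x_i^k-G_ix_i^k\|^2+\|A_ix_i^k-\omega_k\|^2)$. For (1), where $G_i=P_{C_i}$, they used the first half of (3) with a similar stepsize, and also an anchored variant. Besides convergence of the iterates, they proved that

$$\operatorname{res}(x)=\max_{i}\max\{\|x_i-G_ix_i\|,\ \|A_ix_i-\omega\|\},\qquad \omega=\frac1n\sum_iA_ix_i, \tag{4}$$

tends to zero. For normalized data, their Fejér inequalities bound the best residual of the unanchored schemes after $T$ steps by $O(\sqrt{n/T})$.

Much better bounds are known for the two parents of (1). For $n=2$, accelerated gradient methods give $O(1/T)$. For $A_i=I$, Nesterov's minimax method [5, Section 2.3], applied to the squared distances, gives $O(1/T)$ independently of $n$. Lan and Zhang [6] extended such bounds to risk-averse distributed problems. To use these methods for (1), however, one would have to project onto the images $A_i(C_i)$. Bounds with a logarithmic factor appear in the work of Zhang, Ahmed, and Lan [7] on two-stage robust problems and of Sherman [8] on $\ell_\infty$ regression. The lower bounds in [5, 6, 9] do not grow with $n$.

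We show that the ESEP is strictly harder than both of its parents. Under the normalization and cost model of Section 2, the following hold.

* For the ESEP, the optimal bound that is uniform in $n$ has order $T^{-2/3}$ (Theorem 16). The lower bound persists if each block may make any fixed number of evaluations per round.
* The loss begins with few blocks: the optimal order is $\sqrt{\log n}/T$ when $(\log T)^2\le n\le\exp(T^{1/3})$.
* For the ESEFPP, the optimal order is $\min\{\sqrt{n/T},T^{-1/4}\}$ (Theorem 20). Thus no method improves the bound for (3) by more than a constant factor when $n\le\sqrt T$.

The main construction is Example 7. It hides a chain behind random vectors, following Nemirovski [10] and Woodworth and Srebro [11], and it has one block for each sequence of guesses, as in mistake-bound arguments for prediction [12]. Its new feature is that a block with a wrong guess absorbs the error in its private variable, so that many rounds pass before the error is visible. The upper bounds use accelerated dual averaging [13, 14], nested loops in the spirit of gradient sliding [15], and multiplicative weights [16].

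Section 2 fixes the model and collects four lemmas. Sections 3 and 4 treat the ESEP and the ESEFPP. Section 5 compares the results with the classical special cases.

## 2. Preliminaries

Throughout, $n,T\ge2$ and logarithms are natural. For a closed convex set $C$ and $u\in C$,

$$\langle x-P_Cx,u-P_Cx\rangle\le0,\qquad \|P_Cx-u\|^2\le\|x-u\|^2-\|x-P_Cx\|^2. \tag{5}$$

A mapping $G$ is quasinonexpansive if $\|Gx-u\|\le\|x-u\|$ for all $x$ and all $u\in\operatorname{Fix}(G)$. Equivalently,

$$2\langle x-Gx,x-u\rangle\ge\|x-Gx\|^2. \tag{6}$$

**Definition 1.** An instance of (2) is *normalized* if $\|A_i\|\le1$, each $G_i$ is quasinonexpansive with $I-G_i$ demiclosed at $0$, and there is a solution $(z_1,\dots,z_n)$ with $\|z_i\|\le1$ for all $i$. We write $z=A_iz_i$. Instances of (1) are those with $G_i=P_{C_i}$.

**Definition 2.** A *method with $T$ rounds and width $K$* is given the spaces and the operators $A_i$. In each round it selects $K$ points in every $H_i$ and receives their images under $G_i$. After $T$ rounds it outputs $x=(x_1,\dots,x_n)$. The selected points and the output are arbitrary measurable functions of the earlier answers and of a random seed.

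Let $\mathcal R_P(n,T,K)$ be the infimum, over such methods, of the supremum of $\mathbb E\operatorname{res}(x)$ over normalized instances of (1). Define $\mathcal R_Q(n,T,K)$ in the same way for (2). We omit $K$ when $K=1$.

Only evaluations of the $G_i$ are counted. The algorithms below are deterministic, have width one, and apply each $A_i$ and $A_i^*$ a bounded number of times per round.

A *cell* is a copy of $\mathbb R^d$. Its *sign vector* $s$ is uniformly distributed on $\{\pm d^{-1/2}\}^d$. For fixed $x$, Chebyshev's inequality gives

$$\mathbb P(|\langle x,s\rangle|>\eta)\le\frac{\|x\|^2}{d\eta^2}. \tag{7}$$

We always choose $d$ last. The symbol $o(1)$ denotes a bound that tends to zero as $d\to\infty$, uniformly in the method and the query point.

The first lemma is the usual hiding argument [10, 11].

**Lemma 3.** *Fix the spaces and the $A_i$. Let $S_0,\dots,S_N$, with $N>T$, be independent random variables with finitely many values, which determine the mappings $G_i$. For $1\le k\le T$, let $G_i^k$ be mappings determined by $S_0,\dots,S_k$ such that*

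$$\mathbb P\big(G_ix\ne G_i^kx\mid S_0,\dots,S_{k-1}\big)\le p_i\qquad\text{for every }x\in H_i.$$

*Then, with probability at least $1-KT\sum_ip_i$, the output of a method with $T$ rounds and width $K$ equals a point $\tilde x$ that depends only on the seed and $S_0,\dots,S_T$.*

*Proof.* Run the method with $G_i^k$ in place of $G_i$ in round $k$, and call the output $\tilde x$. By induction, the queries of round $k$ depend only on the seed and $S_0,\dots,S_{k-1}$. So each answer of block $i$ differs from the true one with probability at most $p_i$. If no answer differs, the two runs coincide. ∎

**Lemma 4.** *Let $X$ be a finite orthogonal sum of subspaces, called factors, and let $\mathcal B$ be a product of closed balls in the factors. Let $C\ne\emptyset$ be cut out of $\mathcal B$ by linear inequalities, no two of which involve a common factor. Let $C'$ be obtained by deleting some of these inequalities.*

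1. *If $P_{\mathcal B}x$ satisfies the deleted inequalities, then $P_Cx=P_{C'}x$.*
2. *For every $x$, $\|P_Cx-P_{\mathcal B}x\|\le\|P_Cx-x\|$.*

*Proof.* On the factors involved in the deleted inequalities, $P_{C'}x$ agrees with $P_{\mathcal B}x$. Hence $P_{C'}x\in C\subset C'$, which proves part 1. Part 2 holds because $P_{\mathcal B}$ is nonexpansive and fixes $P_Cx$. ∎

The next lemma restates the estimate for accelerated dual averaging [13, 14] in the form we need.

**Lemma 5.** *Let $\|A\|\le1$, let $C$ be nonempty, closed, and convex, and let $b\in H$. With $\ell$ successive projections onto $C$, one can compute $x\in C$ and $y\in H$ such that*

$$2\langle y,Au-Ax\rangle+\|b-Ax-y\|^2\le\frac{4\|u\|^2}{\ell^2}\qquad\text{for all }u\in C. \tag{8}$$

*Proof.* Put $\theta_j=2/(j+1)$, $s_j=j(j+1)/4$, and $x_0=v_0=0$. For $j=1,\dots,\ell$, let

$$\xi_j=(1-\theta_j)x_{j-1}+\theta_jv_{j-1},\qquad r_j=b-A\xi_j,$$

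$$v_j=P_C\Big(\sum_{t\le j}\tfrac t2A^*r_t\Big),\qquad x_j=(1-\theta_j)x_{j-1}+\theta_jv_j.$$

Since $\theta_1=1$, we have $x_j\in C$ for $j\ge1$.

Let $f(u)=\frac12\|b-Au\|^2$ and $l_j(u)=\langle r_j,b-Au\rangle-\frac12\|r_j\|^2$. Then $0\le f(u)-l_j(u)\le\frac12\|u-\xi_j\|^2$. For $j\ge1$, the point $v_j$ minimizes $\psi_j(u)=\frac12\|u\|^2+\sum_{t\le j}\frac t2l_t(u)$ over $C$. We claim that

$$\psi_j(u)\ge s_jf(x_j)+\tfrac12\|u-v_j\|^2\qquad(u\in C).$$

This is clear for $j=0$. If it holds for $j-1$, then, because $\theta_j^{-2}\ge s_j$,

$$\begin{aligned}\psi_j(v_j)&\ge s_{j-1}l_j(x_{j-1})+\tfrac j2l_j(v_j)+\tfrac12\|v_j-v_{j-1}\|^2\\&=s_jl_j(x_j)+\tfrac12\theta_j^{-2}\|x_j-\xi_j\|^2\ \ge\ s_jf(x_j).\end{aligned}$$

Strong convexity of $\psi_j$ gives the claim for $j$.

Take $x=x_\ell$ and $y=s_\ell^{-1}\sum_{t\le\ell}\frac t2r_t$. The claim and the convexity of the squared norm give

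$$\|b-Ax\|^2\le\|u\|^2/s_\ell+2\langle y,b-Au\rangle-\|y\|^2.$$

Rearranging and using $s_\ell\ge\ell^2/4$, we obtain (8). ∎

**Lemma 6.** *Let $v_k,q_k,y_k$ be vectors in a Hilbert space. Put $r_0=0$, $b_k=r_{k-1}+v_{k-1}$, and $r_k=r_{k-1}+\frac12(v_k-q_k)$. Suppose that*

$$2\langle y_k,v_k-q_k\rangle+\|b_k-q_k-y_k\|^2\le\delta\qquad(1\le k\le m).$$

*Then*

$$\Big\|\sum_{k=1}^m(v_k-q_k)\Big\|^2\le2m\delta+4\sum_{k=1}^m\|v_k-v_{k-1}\|^2.$$

*Proof.* Write $p=v_k-q_k$, $e=b_k-q_k-y_k$, and $\Delta=v_k-v_{k-1}$. Then $r_{k-1}=y_k+e+\Delta-p$, so

$$\begin{aligned}2(\|r_k\|^2-\|r_{k-1}\|^2)&=2\langle y_k+e+\Delta,p\rangle-\tfrac32\|p\|^2\\&\le2\langle y_k,p\rangle+\|e\|^2+2\|\Delta\|^2\ \le\ \delta+2\|\Delta\|^2.\end{aligned}$$

Sum over $k$ and use $\sum_k(v_k-q_k)=2r_m$. ∎

## 3. Lower Bounds and Iterative Algorithms for ESEP

We first construct the hard instances and then give two algorithms that show how sharp they are.

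**Example 7.** Fix positive integers $D,\ell,F,M$, and put

$$\Sigma=\{\pm1,\dots,\pm M\},\qquad a=\frac1{4\max\{\ell,\sqrt{DF}\}},\qquad \eta=\frac a{16D\sqrt\ell}.$$

Below, $1\le j\le D$, $1\le f\le F$, $1\le c\le M$, and $1\le r\le\ell$. We call $j$ the *level*.

*Random data.* Take mutually orthogonal cells $E_0$, $E_j$, $U_{j,f,c}$, $V_{j,r}$, with sign vectors $e_0$, $e_j$, $u_{j,f,c}$, $v_{j,r}$. Take letters $\sigma_{j,f}$ uniformly distributed on $\Sigma$. All these choices are independent. Put $u_{j,f,-c}=-u_{j,f,c}$ and $u^*_{j,f}=u_{j,f,\sigma_{j,f}}$.

*Spaces and operators.* Let

$$U_j=\bigoplus_{f,c}U_{j,f,c},\qquad W=E_0\oplus\bigoplus_j(U_j\oplus E_j),\qquad V=\bigoplus_{j,r}V_{j,r}.$$

Every block has the space $X=W\oplus V\oplus V$ and the same operator of norm one,

$$A:X\to H=W\oplus V,\qquad A(w,\xi,\zeta)=\Big(w,\frac{\xi-\zeta}{\sqrt2}\Big).$$

The factors of $X$ are $E_0$, the $E_j$, the $U_j$, and the two copies of each $V_{j,r}$. Let $\mathcal B$ be the product of the balls centered at $0$ with radius $a\sqrt F$ in each $U_j$ and radius $1$ in the other factors. Let $\mathcal B_0=\{(w,\xi,\zeta)\in\mathcal B:\xi=\zeta=0\}$.

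*The set $C_0$.* This is the part of $\mathcal B_0$ on which

$$\langle w,e_0\rangle\ge a, \tag{9}$$

$$\frac1F\sum_f\langle w,u^*_{j,f}\rangle-\langle w,e_j\rangle\le\frac a{4D}\qquad(1\le j\le D). \tag{10}$$

*The sets $C_{f,\tau}$.* There is one for each $f$ and each word $\tau\in\Sigma^D$. It is cut out of $\mathcal B$ as follows. For every level $j$ such that $\tau_h=\sigma_{h,f}$ for all $h<j$, impose

$$\langle w,e_{j-1}-u_{j,f,\tau_j}\rangle-\ell^{-1/2}\langle\xi,v_{j,1}\rangle\le\eta, \tag{11}$$

$$\langle\zeta,v_{j,r}\rangle-\langle\xi,v_{j,r+1}\rangle\le\eta\qquad(1\le r<\ell). \tag{12}$$

If in addition $\tau_j=\sigma_{j,f}$, also impose

$$\langle\zeta,v_{j,\ell}\rangle\le\eta. \tag{13}$$

There are $1+F(2M)^D$ blocks. Within each block, no two inequalities involve a common factor.

**Remark 8.** A signal of size $a$ enters at $e_0$ and has to reach $e_D$. At level $j$, block $(f,\tau)$ proposes to pass it to $u_{j,f,\tau_j}$, but $C_0$ responds only to the correct proposals. A wrong proposal is absorbed by the private chain (12), and it differs from the correct one only in (13), at the far end of that chain. A method therefore waits about $\ell$ rounds at every level. On the other hand, for each $f$ the correct proposals of all levels belong to one block, so a residual $\epsilon$ can destroy only $O(\sqrt D\,\epsilon)$ of the signal.

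**Lemma 9.** *Every instance in Example 7 is normalized.*

*Proof.* Let $w^*=a\sum_{j=0}^De_j+a\sum_{j,f}u^*_{j,f}$. Then $\|w^*\|^2\le3a^2DF\le3/16$. The point $(w^*,0,0)$ lies in $C_0$, and it lies in $C_{f,\tau}$ when $\tau_j=\sigma_{j,f}$ for all $j$.

For any other block $(f,\tau)$, let $j$ be the first level with $\tau_j\ne\sigma_{j,f}$, and put $\xi=\zeta=2a\sqrt\ell\sum_rv_{j,r}$. Then $\|\xi\|^2+\|\zeta\|^2=8a^2\ell^2\le1/2$. So $(w^*,\xi,\zeta)$ lies in $\mathcal B$ and has norm less than one.

At levels below $j$, the left sides of (11)–(13) vanish. At level $j$, the left side of (11) is at most $2a-2a=0$, those of (12) vanish, and (13) is not imposed. Nothing is imposed above level $j$. Hence $(w^*,\xi,\zeta)\in C_{f,\tau}$. All the chosen points have the image $(w^*,0)$. ∎

**Theorem 10.** *Suppose that $n\ge1+F(2M)^D$, $T<D(\ell+2)$, and $KTDp\le1/4$, where*

$$p=\min\Big\{\frac{64D^2}{FM},\ \exp\Big(-\frac F{128D^2}\Big)\Big\}.$$

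*Then*

$$\mathcal R_P(n,T,K)\ge\frac1{144\sqrt D\,\max\{\ell,\sqrt{DF}\}}.$$

*Proof.* Take Example 7, and add blocks with $C_i=X$ and $A_i=A$ until there are $n$ blocks.

*Step 1: stages.* Put $N=D(\ell+2)$ and $t_j=(j-1)(\ell+2)$. Assign the random data and the inequalities to stages as follows.

| Stage $t$ | Random data $S_t$ | Inequalities |
|---|---|---|
| $0$ | $e_0$ | (9) |
| $t_j+1$ | $v_{j,1}$ and all $u_{j,f,c}$ | (11) at level $j$ |
| $t_j+1+r$, for $1\le r<\ell$ | $v_{j,r+1}$ | (12) for this $j$ and $r$ |
| $t_j+\ell+1$ | $\sigma_{j,1},\dots,\sigma_{j,F}$ | (13) at level $j$ |
| $t_j+\ell+2$ | $e_j$ | (10) at level $j$ |

The inequalities of stage $t$, and the blocks on which they are imposed, are determined by $S_0,\dots,S_t$. Let $G_i^k$ be the projection onto the set obtained from $C_i$ by deleting all inequalities of stage greater than $k$.

*Step 2: later stages stay hidden.* Fix $k\le T$ and $x\in X$, and condition on $S_0,\dots,S_{k-1}$.

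Consider a block $(f,\tau)$ and any inequality (11)–(13) of stage greater than $k$, whether imposed or not. It involves only sign vectors of stage at least $k$. By (7), $P_{\mathcal B}x$ violates it with probability $o(1)$. By Lemma 4, we may take $p_i=o(1)$ in Lemma 3 for these blocks.

For $C_0$, write $P_{\mathcal B_0}x=(w,0,0)$, and consider an inequality (10) of stage greater than $k$. Its letters $\sigma_{j,f}$ have stage at least $k$, so they are still independent and uniform. Condition also on the vectors $u_{j,f,c}$, and note that

$$\sum_{f}\sum_{c=1}^M\langle w,u_{j,f,c}\rangle^2\le a^2F.$$

The variable $Y=F^{-1}\sum_f\langle w,u^*_{j,f}\rangle$ is a sum of independent symmetric terms, and $\mathbb EY^2\le a^2/(FM)$. Given the values $|\sigma_{j,f}|$, it is a sum of independent signs whose coefficients have squares adding up to at most $a^2/F$. The inequalities of Chebyshev and Hoeffding therefore give

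$$\mathbb P\big(Y>a/(8D)\big)\le p.$$

Also, $|\langle w,e_j\rangle|>a/(8D)$ has probability $o(1)$. By Lemma 4, we may take $p_0=Dp+o(1)$.

Now apply Lemma 3. The point $\tilde x$ is independent of $S_N=e_D$. Hence, by (7) and for large $d$, with probability at least $1/2$ the output $x$ satisfies

$$\langle P_{\mathcal B_0}x_0,e_D\rangle\le a/8. \tag{14}$$

*Step 3: such an output has a large residual.* Assume (14) and let $\epsilon=\operatorname{res}(x)$. Let $\hat x_0=(w_0,0,0)=P_{C_0}x_0$. For each $f$, take the block $(f,\tau)$ with $\tau_j=\sigma_{j,f}$ for all $j$, and let $\hat x_f=(w_f,\xi_f,\zeta_f)$ be the projection of its output onto $C_{f,\tau}$. By (4),

$$\|A\hat x_f-A\hat x_0\|\le4\epsilon. \tag{15}$$

The point $\hat x_f$ satisfies (11)–(13) at every level. Multiplying (12) and (13) by $\ell^{-1/2}$ and adding them to (11), we get

$$\langle w_f,e_{j-1}-u^*_{j,f}\rangle-\ell^{-1/2}\sum_r\langle\xi_f-\zeta_f,v_{j,r}\rangle\le(1+\sqrt\ell)\eta\le\frac a{8D}.$$

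Summing over $j$ gives $\langle A\hat x_f,y_f\rangle\le a/8$, where

$$y_f=\Big(\sum_j(e_{j-1}-u^*_{j,f}),\ -\sqrt{2/\ell}\,\sum_{j,r}v_{j,r}\Big),\qquad\|y_f\|=2\sqrt D.$$

By (15),

$$\sum_j\langle w_0,e_{j-1}-u^*_{j,f}\rangle\le\frac a8+8\sqrt D\,\epsilon.$$

Average this over $f$ and add the $D$ inequalities (10) for $w_0$. The sum telescopes to

$$\langle w_0,e_0-e_D\rangle\le\frac{3a}8+8\sqrt D\,\epsilon.$$

By (9), (14), and part 2 of Lemma 4, the left side is at least $7a/8-\epsilon$. Thus $\epsilon\ge a/(18\sqrt D)$.

The expected residual is therefore at least $a/(36\sqrt D)$ on average over the instances, and hence on one of them. ∎

For small $n$ we use the classical two-set chain (compare [9, 11]). We include the proof for our model.

**Lemma 11.** *We have $\mathcal R_P(n,T,K)\ge1/(40T)$, even on instances with $A_i=I$.*

*Proof.* Let $N=T+1$ and $a=(N+1)^{-1/2}$. Let $H$ be a sum of cells with independent sign vectors $S_t=e_t$, $0\le t\le N$, and let $\mathcal B$ be the product of their unit balls. The inequality of stage $0$ is $\langle x,e_0\rangle\ge a$. That of stage $t\ge1$ is $\langle x,e_{t-1}-e_t\rangle\le a/(4N)$.

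Cut $C_1$ out of $\mathcal B$ by the even stages and $C_2$ by the odd stages. Put $C_i=H$ for $i>2$. The unit vector $a\sum_te_t$ lies in all the sets.

As in Step 2 above, Lemmas 3 and 4 and (7) show that $\langle P_{\mathcal B}x_1,e_N\rangle\le a/4$ with probability at least $1/2$. Let $\epsilon=\operatorname{res}(x)$ and $\hat x_i=P_{C_i}x_i$, so that $\|\hat x_1-\hat x_2\|\le4\epsilon$. The normals of the odd stages add up to a vector of norm at most $1/a$. Adding the inequalities of stages $1,\dots,N$ therefore gives

$$\frac{3a}4-\epsilon\le\langle\hat x_1,e_0-e_N\rangle\le\frac a4+\frac{4\epsilon}a.$$

Hence $\epsilon\ge a^2/10\ge1/(20T)$ with probability at least $1/2$. ∎

We turn to upper bounds. In the first algorithm, each block works alone for $\ell$ rounds and then reports one half-space of $H$.

**Algorithm 12.** *Initialization:* choose positive integers $m,\ell$, and set $w^0=0$ and $r_i^0=0$ in $H$.

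*Iteration step:* for $k=1,\dots,m$, apply Lemma 5 to $A_i$, $C_i$, and $b_i^k=r_i^{k-1}+w^{k-1}$, simultaneously for all $i$. Call the results $x_i^k,y_i^k$, and put $q_i^k=A_ix_i^k$. Let $w^k$ be the projection of $w^{k-1}$ onto

$$\big\{w\in H:\ 2\langle y_i^k,w-q_i^k\rangle+\|b_i^k-q_i^k-y_i^k\|^2\le4/\ell^2\ \text{ for all }i\big\}, \tag{16}$$

and set $r_i^k=r_i^{k-1}+\frac12(w^k-q_i^k)$.

*Output:* $\bar x_i=\frac1m\sum_kx_i^k$.

**Theorem 13.** *On a normalized instance of (1), Algorithm 12 uses $m\ell$ rounds and returns $\bar x_i\in C_i$ with*

$$\operatorname{res}(\bar x)\le\frac2m\sqrt{4+\frac{8m}{\ell^2}}.$$

*For $\ell=\lfloor T^{1/3}\rfloor$ and $m=\ell^2$, this is at most $28\,T^{-2/3}$.*

*Proof.* By (8) with $u=z_i$, the set (16) contains $z$. So $w^k$ is well defined, and (5) gives $\sum_k\|w^k-w^{k-1}\|^2\le\|z\|^2\le1$.

Put $\bar w=\frac1m\sum_{k=1}^mw^k$. Lemma 6 with $v_k=w^k$ and $\delta=4/\ell^2$ yields

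$$m^2\|A_i\bar x_i-\bar w\|^2\le8m/\ell^2+4\qquad\text{for every }i.$$

The mean of the $A_i\bar x_i$ obeys the same bound, and the first claim follows. For the second, use $\ell\ge T^{1/3}/2$ and $8\sqrt{12}<28$. ∎

The second algorithm shows that the large number of blocks in Example 7 cannot be avoided. For $u=(x_1,\dots,x_n,w)$, write

$$v_i(u)=(x_i,\ A_ix_i-w),\qquad d_i(u,u')=\|x_i-x_i'\|^2+\|w-w'\|^2.$$

**Algorithm 14.** *Initialization:* set $u^0=0$, $r_i^0=0\in H_i\times H$, and $\pi_i^0=1$.

*Iteration step:* for $k=1,\dots,T$, put

$$b_i^k=r_i^{k-1}+v_i(u^{k-1}),\qquad q_i^k=P_{C_i\times\{0\}}b_i^k,\qquad y_i^k=b_i^k-q_i^k.$$

Let $u^k$ minimize $\sum_i\pi_i^{k-1}d_i(u,u^{k-1})$ subject to $\|w\|\le1$, $\|x_i\|\le1$, and $\langle y_i^k,v_i(u)-q_i^k\rangle\le0$ for all $i$. Set

$$r_i^k=r_i^{k-1}+\tfrac12\big(v_i(u^k)-q_i^k\big),\qquad\pi_i^k=\pi_i^{k-1}\Big(1+\tfrac1{10}d_i(u^k,u^{k-1})\Big).$$

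*Output:* $\bar x_i=\frac1T\sum_{k=1}^Tx_i^k$.

**Theorem 15.** *On a normalized instance of (1), Algorithm 14 uses $T$ rounds and gives $\operatorname{res}(\bar x)\le31\sqrt{\log(2n)}/T$.*

*Proof.* By (5), the point $u^*=(z_1,\dots,z_n,z)$ satisfies the constraints of every step. Applying (5) in the weighted norm gives

$$\sum_i\pi_i^{k-1}\big(d_i(u^k,u^*)+d_i(u^k,u^{k-1})\big)\le\sum_i\pi_i^{k-1}d_i(u^{k-1},u^*).$$

All these values of $d_i$ are at most $8$. Hence $\Phi_k=\sum_i\pi_i^k(d_i(u^k,u^*)+2)$ satisfies

$$\Phi_k\le\sum_i\pi_i^{k-1}\big(d_i(u^k,u^*)+2+d_i(u^k,u^{k-1})\big)\le\Phi_{k-1}.$$

As $\Phi_0\le4n$, we get $\pi_i^T\le2n$. Since $\log(1+s)\ge s/2$ on $[0,1]$, it follows that $\sum_kd_i(u^k,u^{k-1})\le20\log(2n)$ for every $i$.

Moreover, $\|v_i(u)-v_i(u')\|^2\le3d_i(u,u')$. Put $\bar w=\frac1T\sum_{k=1}^Tw^k$. By Lemma 6 with $\delta=0$, the point $(\bar x_i,A_i\bar x_i-\bar w)$ lies within $\sqrt{240\log(2n)}/T$ of $C_i\times\{0\}$. The residual is at most twice this number. ∎

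We can now state the main result.

**Theorem 16.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all $n,T\ge2$.*

1. *For every $K\ge1$, $\mathcal R_P(n,T,K)\le28\,T^{-2/3}$. If $\log n\ge13\,T^{2/3}\log(KT)$, then*
$$\mathcal R_P(n,T,K)\ge\tfrac1{408}\,T^{-2/3}.$$
2. *If $(\log T)^2\le n\le\exp(T^{1/3})$, then*
$$c_1\frac{\sqrt{\log n}}T\le\mathcal R_P(n,T)\le c_2\frac{\sqrt{\log n}}T.$$
3. *With $\mu=\min\{\sqrt{\log n}/T,\ T^{-2/3}\}$, we always have*
$$\frac{c_1\mu}{\sqrt{\log\log(4nT)}}\le\mathcal R_P(n,T)\le c_2\mu.$$

*Proof.* The upper bounds are Theorems 13 and 15. For the lower bounds we apply Theorem 10 with $1\le D\le T^{2/3}$ and $\ell=\lceil T/D\rceil$. Then $T<D(\ell+2)$ and $\sqrt D\le\ell\le2T/D$.

*Part 1.* Take $F=1$ and $M=256KTD^3$. Then $KTDp\le1/4$, and the number of blocks is at most $1+(512KT^3)^D\le(KT)^{13D}$. Thus

$$\mathcal R_P(n,T,K)\ge\frac{\sqrt D}{288\,T}\qquad\text{whenever }\log n\ge13D\log(KT). \tag{17}$$

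Now choose $D=\lfloor T^{2/3}\rfloor\ge T^{2/3}/2$.

*Part 2.* By Lemma 11, we may assume that $n$ exceeds a large absolute constant. Take

$$M=1,\qquad D=\lfloor\tfrac1{10}\log n\rfloor\le T^{1/3},\qquad F=\lceil512D^2\log T\rceil\le514D^2\log T.$$

Then $p\le T^{-4}$, so $TDp\le1/4$. The number of blocks is at most

$$1+514\cdot8^D\sqrt n\le1+514\,n^{0.71}\le n.$$

Finally, $DF\le514\,T\log T$ and $(T/D)^2\ge T^{4/3}$, so $\sqrt{DF}=O(T/D)$. Theorem 10 gives a lower bound of order $\sqrt D/T$.

*Part 3.* If $n<(\log T)^2$, then $\mu\le\sqrt{2\log\log T}/T$, and Lemma 11 suffices. By part 2, it remains to treat $n>\exp(T^{1/3})$, where $\log T<3\log\log n$. Put

$$D^*=\min\Big\{T^{2/3},\ \frac{\log n}{13\log T}\Big\}\ge\frac{(T\mu)^2}{13\log T}.$$

If $D^*\ge1$, use (17) with $D=\lfloor D^*\rfloor$. Otherwise use Lemma 11. In both cases, $\mathcal R_P(n,T)$ is at least a constant multiple of $\sqrt{D^*}/T$. ∎

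## 4. Lower Bound and Iterative Algorithm for ESEFPP

A quasinonexpansive mapping need not reveal how far a point is from its fixed point set. The next example uses this to make the blocks work one after another.

**Example 17.** Put $m=\min\{n,\lceil\sqrt T\rceil\}$, $\ell=\lfloor T/m\rfloor+1$, and $N=m\ell>T$. Let

$$a=(2(m+\ell))^{-1/2},\qquad a'=(2N)^{-1/2},\qquad I_j=\{(j-1)\ell+1,\dots,j\ell\}.$$

Let $X$ be the sum of $2N$ cells with independent sign vectors $s_t,s_t'$, $1\le t\le N$. Let $H$ be the sum of the cells of $s_\ell,s_{2\ell},\dots,s_{m\ell}$. Every block has the space $X$, and its operator is the orthogonal projection $A:X\to H$.

Fix a continuous $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\beta_0=\beta_0'=1$ and

$$\beta_t(x)=\varphi(\langle x,s_t\rangle/a),\qquad\beta_t'(x)=\varphi(\langle x,s_t'\rangle/a').$$

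For $1\le j\le m$, define

$$\begin{aligned}\Gamma_jx=x&+\sum_{t=1}^N\beta'_{t-1}(x)\,\big(a'-\langle x,s_t'\rangle\big)s_t'\\&+\sum_{t\in I_j}\max\{\beta_{t-1}(x),\beta_N'(x)\}\,\big(a-\langle x,s_t\rangle\big)s_t.\end{aligned}$$

Let $G_j=\Gamma_j\circ P_B$, where $B$ is the closed ball of radius $3$ centered at $0$. For $j>m$, let $G_j=I$.

**Lemma 18.** *Every instance in Example 17 is normalized. Moreover, for $j\le m$ and $x\in X$,*

$$\|x-P_Bx\|\le2\|x-G_jx\|. \tag{18}$$

*Proof.* Let $L_j$ be the affine subspace on which $\langle x,s_t'\rangle=a'$ for all $t$ and $\langle x,s_t\rangle=a$ for $t\in I_j$. The mapping $\Gamma_j$ moves each of these coordinates toward its prescribed value by a fraction in $[0,1]$. Hence $\|\Gamma_jx-u\|\le\|x-u\|$ for $u\in L_j$.

If $\Gamma_jx=x$, induction on $t$ gives $\langle x,s_t'\rangle=a'$ for all $t$. Then $\beta_N'(x)=1$, and so $x\in L_j$. Thus $\operatorname{Fix}(\Gamma_j)=L_j$.

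The points

$$z_j=a'\sum_{t=1}^Ns_t'+a\sum_{t\in I_j\cup\{\ell,2\ell,\dots,m\ell\}}s_t\ \in L_j$$

have norm at most one and a common image under $A$. For $j>m$, take $z_j=z_1$.

Inequality (18) is trivial on $B$. Let $x\notin B$ and $b=P_Bx$. Since $\langle b/3,b-z_j\rangle\ge2$ and $\|b-z_j\|\le4$,

$$\|x-z_j\|\ge\frac{\langle x-z_j,b-z_j\rangle}{\|b-z_j\|}\ge\|b-z_j\|+\tfrac12\|x-b\|.$$

Also $\|x-z_j\|\le\|x-G_jx\|+\|b-z_j\|$. Together these prove (18).

It follows that $\operatorname{Fix}(G_j)=B\cap L_j$ and that $G_j$ is quasinonexpansive. Demiclosedness holds because $G_j$ is continuous and $X$ is finite-dimensional. ∎

**Algorithm 19.** *Initialization:* put $L=\lfloor\sqrt T\rfloor$, $h=L^{-1/2}$, and $w=0$.

*Iteration step:* all blocks work simultaneously. Block $i$ starts from $x=0$ and repeats the following at most $L$ times.

* If $\|x-G_ix\|>4h$, set $g=(x-G_ix)/\|x-G_ix\|$ and $y=0$, and replace $x$ by $x-hg$.
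* Otherwise, if $\|A_ix-w\|>4h$, set $y=(A_ix-w)/\|A_ix-w\|$ and $g=A_i^*y$, and replace $x$ by $x-hg$.
* Otherwise, accept $x_i=x$ and wait.

If every block accepts, output $(x_1,\dots,x_n)$. If not, choose a block that did not accept, let $\bar y$ be the mean of its $L$ vectors $y$, replace $w$ by $w+h\bar y$, and repeat the iteration step.

**Theorem 20.** *For all $n,T\ge2$ and $K\ge1$,*

$$\frac1{102}\min\Big\{\sqrt{\frac nT},\,T^{-1/4}\Big\}\le\mathcal R_Q(n,T,K)\le12\min\Big\{\sqrt{\frac nT},\,T^{-1/4}\Big\}.$$

*Proof. The lower bound.* In Example 17, let $S_0$ be constant and $S_t=(s_t,s_t')$. Define $G_j^k$ by omitting from $\Gamma_j$ all terms with $t>k$ and replacing $\beta_N'$ by $0$. Then $G_jx=G_j^kx$ whenever

$$\langle P_Bx,s_t\rangle\le a/4\quad\text{and}\quad\langle P_Bx,s_t'\rangle\le a'/4\qquad\text{for all }t\ge k.$$

By (7), Lemma 3 applies with $p_j=o(1)$. So, for large $d$, with probability at least $1/2$ the output satisfies

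$$\langle P_Bx_m,s_N\rangle<a/2. \tag{19}$$

Suppose that $\epsilon=\operatorname{res}(x)\le a/18$, and put $b_j=P_Bx_j$ for $j\le m$. By (18),

$$\|b_j-\Gamma_jb_j\|\le3\epsilon,\qquad\|Ab_j-Ab_{j-1}\|\le6\epsilon.$$

We show by induction on $t$ that $\langle b_j,s_t\rangle\ge a-3\epsilon$ for $t\in I_j$. By the first inequality, it is enough to check that $\beta_{t-1}(b_j)=1$.

This is true for $t=1$. For $t>1$, either $t-1\in I_j$, or $t-1=(j-1)\ell$ and $s_{t-1}\in H$. In both cases the induction hypothesis gives $\langle b_j,s_{t-1}\rangle\ge a-9\epsilon\ge a/2$, as required.

For $t=N$, the conclusion contradicts (19). Hence $\mathcal R_Q(n,T,K)\ge a/36$. Since $m+\ell\le4\max\{T/n,\sqrt T\}$ and $36\sqrt8<102$, the lower bound follows.

*The bound of order $\sqrt{n/T}$.* This is the Fejér estimate of [4]. Run (3) from the origin with $\rho_k=\alpha_k=1/2$ and $\varepsilon=1/5$, stopping early only if $J_k=0$. (The stopping test printed in [4] checks only $A_ix_i^k=\omega_k$, which does not imply $x_i^k\in\operatorname{Fix}(G_i)$.)

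By (6) and $\sum_i(A_ix_i^k-\omega_k)=0$, we have $2\sum_i\langle g_i^k,x_i^k-z_i\rangle\ge J_k$. Also $\sum_i\|g_i^k\|^2\le2J_k$. So the stepsize interval is well defined and nonempty when $J_k>0$, and

$$\sum_i\|x_i^{k+1}-z_i\|^2\le\sum_i\|u_i^k-z_i\|^2\le\sum_i\|x_i^k-z_i\|^2-\frac{J_k}{10}.$$

Thus $\sum_kJ_k\le10n$. After $T$ rounds, the first $\lceil T/2\rceil$ values $J_k$ are known. Since $\operatorname{res}(x^k)^2\le J_k$, the iterate with the smallest of these values has residual at most $\sqrt{20n/T}$.

*The bound of order $T^{-1/4}$.* Consider a block $i$ that does not accept during an iteration step of Algorithm 19. By (6) in the first case, and by $A_iz_i=z$ in the second, each of its $L$ updates satisfies

$$\langle g,x-z_i\rangle>2h+\langle y,w-z\rangle.$$

On the other hand, expanding $\|x-hg-z_i\|^2$ and summing over these updates gives

$$\sum\langle g,x-z_i\rangle\le\frac1{2h}+\frac{hL}2=hL.$$

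Hence $\langle\bar y,z-w\rangle>h$. As $\|\bar y\|\le1$, the update of $w$ decreases $\|w-z\|^2$ by more than $h^2=1/L$.

Since $\|z\|\le1$, this cannot happen $L$ times. The algorithm therefore stops within $L^2\le T$ rounds. Its output has residual at most $8h\le12\,T^{-1/4}$. ∎

## 5. Application

*5.1. Split Equality and Convex Feasibility Problems.* For $n=2$, Lemma 11 and Theorem 15 recover the known order $1/T$.

For $A_i=I$, the pair $x=P_{C_i}b$, $y=b-x$ satisfies (8) with right side $0$. Algorithm 12 can then be run with one round per step and with $0$ on the right side of (16). The proof of Theorem 13 gives $\operatorname{res}(\bar x)\le4/T$ for every $n$, and Lemma 11 matches this order.

The optimal orders for normalized instances are collected below.

| Problem | Optimal residual after $T$ rounds |
|---|---|
| SEFP ($n=2$) | $T^{-1}$ |
| Convex feasibility, any $n$ | $T^{-1}$ |
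| ESEP, $(\log T)^2\le n\le\exp(T^{1/3})$ | $\sqrt{\log n}/T$ |
| ESEP, uniformly in $n$ | $T^{-2/3}$ |
| ESEFPP, $n\le\sqrt T$ | $\sqrt{n/T}$ |
| ESEFPP, $n\ge\sqrt T$ | $T^{-1/4}$ |

*5.2. The Algorithms of Li, Zhou, and Wang.* The Fejér estimates of [4] guarantee residual $\epsilon$ within $O(n/\epsilon^2)$ rounds for both problems.

For the ESEFPP and small $\epsilon$, Theorem 20 shows that the optimal number of rounds has order $\min\{n/\epsilon^2,\ \epsilon^{-4}\}$. So the best iterate of (3), with the parameters and stopping test used above, is optimal up to a constant factor whenever $n\le\epsilon^{-2}$.

For the ESEP, the count can be lowered to $O(\min\{\sqrt{\log n}/\epsilon,\ \epsilon^{-3/2}\})$, at the price of solving an explicit convex subproblem in each step. No bound that is uniform in $n$ has an exponent smaller than $3/2$.

For $n<(\log T)^2$, and for $T^{1/3}<\log n<13\,T^{2/3}\log T$, our bounds for the ESEP still differ by the factor in part 3 of Theorem 16. We have not determined the exact order in these two ranges.
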